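# Limits of Topology-Aware Contrastive Learning: Connectivity Exponents of Lipschitz Encoders under Group Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Topology-aware contrastive learning asks that the augmented views of a sample stay connected but distinct, with death times in a window $[\alpha,\beta]$. Its guarantees are stated in terms of a connectivity loss. We ask how small this loss can be for a $\kappa$-Lipschitz encoder into $\mathbb R^d$. We assume standard Gaussian data, a group of $m$ orthogonal augmentations, batches of $q$ distinct views, and $d\ge m^2$. When the input space contains enough copies of the regular representation, the least loss is $\Theta(\kappa^{-k})$ for a topological invariant $k$, with constants independent of the input dimension. For $\alpha=\beta$ and $q\le5$, we determine $k$ up to $O(m^2)$ for every finite group. It is $d$ if $m$ is even, $4d$ if $m$ is prime and $q\ge4$, and $2d$ otherwise. For prime order $p\ge5$, persistent homology on all $p$ views reaches $(p-1)d-O(p^3)$ with a window of zero width. A pairwise loss reaches this leading term if and only if $\beta/\alpha\ge1/(2\sin(\pi/2p))$.

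## 1. Introduction

Most contrastive objectives reward invariance to augmentation. Sun, Qian & Wang (2026) instead keep the views of a sample at a controlled positive distance, using the persistent homology loss of Hofer et al. (2019). Their bounds on downstream risk and on augmentation error (Theorems 4.7 and 5.2) improve as a connectivity loss decreases. For analysis and training, they replace persistent homology by a pairwise relaxation. This raises two questions. How small can these losses be, and what does the relaxation give up?

Invariance to a finite group can always be achieved by averaging, but separation can be obstructed. Consider a horizontal flip $\sigma$. The difference $f(x)-f(\sigma x)$ changes sign under $\sigma$, so in high input dimension the Borsuk–Ulam theorem forces it to vanish somewhere. A Lipschitz encoder then pays a loss on a whole neighborhood of the zero set. For larger groups, the size of this unavoidable region depends on which configurations of views the loss accepts.

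Our contributions, in the model of Section 3.1, are as follows:

- We prove matching bounds $\Theta(\kappa^{-k})$ for the least loss, where $k$ is an invariant of the space of zero-loss configurations (Theorem 3.2).
- For $\alpha=\beta$, we find the leading term of $k$ for every finite group and at most five views (Theorem 4.3). This includes the four views used by Sun et al.
- For odd prime order and $\alpha=\beta$, we show that the exponent per dimension grows polynomially with the number of views (Theorem 4.4). The pairwise relaxation stays at $2$.
- For prime order at least five, we determine the leading term for the pairwise loss at every window ratio (Theorem 5.1). We deduce how far the guarantee on weak augmentation error can be improved (Corollary 5.2).

## 2. Related Work

### 2.1. Connectivity in Representation Learning

Hofer et al. (2019) introduced the connectivity loss, a neighbor-counting lemma and a packing obstruction to separation. Sun et al. (2026) adapt these to augmented views and bound augmentation errors along the lines of Huang et al. (2021). Packing gives no obstruction once $d\ge m-1$, since the views then fit on a regular simplex. Our lower bounds concern this regime. Dym et al. (2024) prove related continuity obstructions for canonicalization.

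### 2.2. Borsuk–Ulam Theorems

Cohen & Connett (1974), Cohen & Lusk (1976) and Karasev & Volovikov (2011) give conditions under which a map must identify points of an orbit. These results concern exact coincidences, whereas we prescribe distances or death times. Our Lemma 4.1 is a test-map argument in that tradition.

The waist inequality for odd maps (Akopyan & Karasev, 2018) already gives the lower bound $\kappa^{-d}$ for a single flip. Our general lower bound combines the random-slicing idea discussed there with the Gaussian rotation trick of Maurey and Pisier (Pisier, 1986). The main new ingredients are the matching constructions, especially Lemma 4.2, and the resulting dependence on views and windows.

## 3. The Connectivity Exponent

### 3.1. Setting and Losses

A group $G$ of order $m\ge2$ acts orthogonally on $\mathbb R^D$, and $X\sim N(0,I_D)$. Throughout, $d\ge m^2$, $2\le q\le m$ and $0<\alpha\le\beta$. An encoder $f:\mathbb R^D\to\mathbb R^d$ assigns to $x$ the configuration $\hat f(x)=(f(g^{-1}x))_{g\in G}$. This map is equivariant for the action $(gz)_a=z_{g^{-1}a}$.

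For $Q\subset G$, the death times $\mathfrak d(z_Q)$ are the edge lengths of a minimum spanning tree on $(z_g)_{g\in Q}$. Define

$$
\ell(z)=\binom mq^{-1}\sum_{|Q|=q}\ \sum_{t\in\mathfrak d(z_Q)}\operatorname{dist}(t,[\alpha,\beta]),\qquad \mathcal L(f)=\mathbb E\,\ell(\hat f(X)).
$$

With views sampled without replacement, this covers the losses of Sun et al. The case $\alpha=\beta=\eta$ is their persistent homology loss (Eq. 3), and $q=2$ is their window loss (Eq. 17). Our results also hold when each penalty is squared, which covers their relaxation (Eq. 6).

### 3.2. Topological Perspective: Zero-Loss Configurations

The loss is translation invariant, so we center all configurations. Let

$$Z=\Big\{z\in(\mathbb R^d)^G:\ \sum_g z_g=0,\ \ell(z)=0\Big\}.$$

A centered configuration lies in $Z$ exactly when all distances are at least $\alpha$ and the distances at most $\beta$ connect every $q$-subset. Hence $Z$ is nonempty, compact and semialgebraic, and $G$ acts on it freely.

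Let $J_n$ be the join of $n+1$ copies of $G$. Its points are the nonnegative arrays $(\tau_{i,g})_{0\le i\le n,\,g\in G}$ with total sum one and at most one nonzero entry per row. It is an $n$-dimensional, $(n-1)$-connected free $G$-complex. A $G$-map is a continuous equivariant map.

**Definition 3.1.** (Connectivity Exponent). The exponent $k$ is the least $n$ for which there is no $G$-map $J_n\to Z$.

### 3.3. The Least Loss of a Lipschitz Encoder

**Theorem 3.2.** *(Optimal Rate). There are $c,C>0$, depending only on $G,d,q,\alpha,\beta$, such that the following hold for all $\kappa\ge1$.*

1. *Every $\kappa$-Lipschitz encoder satisfies $\mathcal L(f)\ge c\kappa^{-k}$.*
2. *If $\mathbb R^D$ contains $k$ copies of the regular representation, some $\kappa$-Lipschitz encoder satisfies $\mathcal L(f)\le C\kappa^{-k}$.*

**Remark:** Lemma 4.1 gives $k<md$. The hypothesis in part 2 therefore holds whenever $G$ permutes pixels with at least $md$ free orbits. Part 1 applies in particular to normalized encoders, whatever objective was used to train them.

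## 4. Topological Analysis of the Exponent

### 4.1. The Mechanisms of Obstruction and Lifting

Let $W=\{v\in\mathbb R^G:\sum_g v_g=0\}$. We regard a centered configuration as the linear map $W\to\mathbb R^d$, $v\mapsto\sum_g v_gz_g$, with Gram operator $z^\top z$. The next two lemmas reduce the problem to configurations whose Gram operator is symmetric under a subgroup.

**Lemma 4.1.** *(Obstruction). Let $H\le G$ have prime order $p$, and let $V\subset W$ be an $H$-invariant subspace with no nonzero fixed vector.*

1. *If no $z\in Z$ vanishes on $V$, then $k\le d\dim V$. In particular, $k\le(p-1)d$.*
2. *If no $z\in Z$ with $H$-invariant Gram operator vanishes on $V$, then $k\le d\dim V+\binom m2$.*

For the converse, let $G=\mathbb Z_p$ with $p$ an odd prime, and put

$$h=(p-1)/2,\qquad d_0=(p^2-3)/2.$$

Write $W=\bigoplus_{s=1}^hW_s$, where $W_s$ is the Fourier plane of frequency $\pm s$, with projection $\Pi_s$. The nonzero invariant Gram operators are $\sum_s\lambda_s\Pi_s$ with $\lambda\in[0,\infty)^h\setminus\{0\}$. We call $\lambda$ a *spectrum*. Its squared distance at lag $j\ne0$ is

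$$D_\lambda(j)=\frac4p\sum_{s=1}^h\lambda_s\Big(1-\cos\frac{2\pi sj}{p}\Big)>0.\tag{1}$$

A spectrum is *admissible* if its configuration lies in $Z$ after scaling to minimum distance $\alpha$.

**Lemma 4.2.** *(Lifting). Let $G=\mathbb Z_p$ with $p$ an odd prime, and let $1\le b\le h$. Suppose each $S\subset[h]$ with $|S|<b$ is assigned a spectrum $\lambda^S$ that vanishes on $S$. Suppose also that every positive combination of the $\lambda^S$ along a chain of sets is admissible. Then $k\ge2b(d-d_0)$.*

**Remark:** An encoder can avoid the simultaneous vanishing of $b$ frequencies, because this event has codimension about $2bd$. It must also repair the correlations among the remaining frequencies. These correlations break the cyclic symmetry, and this allows $d_0$ extra coordinates to cancel them exactly, however large $d$ is.

### 4.2. The Number of Views

**Theorem 4.3.** *(At Most Five Views). Let $\alpha=\beta$ and $q\le5$. For every finite group, $|k-\sigma d|\le2m^2$, where*

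$$
\sigma=\begin{cases}1&\text{if } m\text{ is even},\\ 4&\text{if } m\text{ is prime and }q\ge4,\\ 2&\text{otherwise.}\end{cases}
$$

*If $m$ is divisible by $2$ or $3$, the same estimate holds for every $q$ and every window.*

**Theorem 4.4.** *(Many Views). Let $\alpha=\beta$ and let $m=p$ be an odd prime. For an absolute constant $c_0>0$,*

$$c_0\Big(\frac q{\log q}\Big)^{1/4}(d-d_0)\ \le\ k\ \le\ 2\lfloor q/2\rfloor\,d+\binom p2.$$

*If $q\ge p-1$, then $(p-1)(d-d_0)\le k\le(p-1)d$.*

**Remark:** Four is the smallest batch size at which persistent homology improves the leading term of the exponent. For example, take $p=5$ and $d=128$. The four-view loss has $k\ge468$ by the construction in Appendix B.3, while the pairwise relaxation has $k\le256$ by Theorem 5.1. If the group contains a flip, no batch size or window changes the leading term.

## 5. Windows and Augmentation Error

### 5.1. The Width of the Window

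Now let $q=2$, $m=p$ and $\rho=\beta/\alpha$. A spectrum is admissible exactly when $\max D_\lambda\le\rho^2\min D_\lambda$. Say that $S\subset[h]$ *blocks* if no admissible spectrum vanishes on $S$. This is a linear feasibility condition that does not involve $d$. Let $b(\rho)$ be the least size of a blocking set.

**Theorem 5.1.** *(Window Staircase). For $q=2$ and prime $m=p\ge5$,*

$$2b(\rho)(d-d_0)\le k\le2b(\rho)\,d.$$

*Moreover:*

1. *$b(\rho)=1$ if and only if $\rho^2<1+1/M_p$, where $M_p=\sum_{j=1}^{p-1}(\cos(2\pi j/p))_+$.*
2. *$b(\rho)=h$ if and only if $\rho\ge1/(2\sin(\pi/2p))$.*
3. *For all $\rho\ge1$, we have $\frac p4(1-\rho^{-2})<b(\rho)\le1+(p-1)(1-\rho^{-2})$.*

**Remark:** A pairwise loss needs a window ratio of about $p/\pi$ to reach the leading term that persistent homology on all views reaches at ratio one.

### 5.2. The Best Possible Guarantee

Taken over distinct augmentations, the weak augmentation error of Sun et al. is

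$$R_\epsilon(f)=\Pr\Big[\min_{g\ne g'}\|f(gX)-f(g'X)\|<\epsilon\Big].$$

**Corollary 5.2.** *(Weak Augmentation Error). Let $m=p\ge5$ be prime, $0<\epsilon<\alpha$ and $\kappa\ge1$. The following hold with constants independent of $\kappa$ and $D$.*

1. *Every $\kappa$-Lipschitz encoder has $R_\epsilon(f)\ge c\kappa^{-(p-1)d}$.*
2. *Let $q=p$ and $\alpha=\beta$, and suppose $\mathbb R^D$ contains $(p-1)d$ copies of the regular representation. Every $\kappa$-Lipschitz encoder with at most twice the least loss has $R_\epsilon(f)\le C\kappa^{-(p-1)(d-d_0)}$.*

**Remark:** Theorem 5.2 of Sun et al. bounds $R_\epsilon$ by a multiple of the pairwise window loss. When $\rho^2<1+1/M_p$, that loss is always at least of order $\kappa^{-2d}$. Exact persistent homology multiplies the leading term of this exponent by $(p-1)/2$, and part 1 shows that no objective can improve the leading term further.

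**Limitations.** The rates are asymptotic in $\kappa$, with constants that depend on $d$. They concern attainable losses and do not predict downstream accuracy. We do not determine the leading term for $6\le q\le p-2$. For composite orders coprime to $6$, we determine it only when $\alpha=\beta$ and $q\le5$.

## 6. Conclusion

Keeping augmented views apart has a topological cost that packing bounds do not detect. In the Gaussian model with finite group augmentations, this cost is an exact power of the Lipschitz constant. For prime orders at least five, the exponent separates persistent homology from its pairwise relaxation. For orders divisible by two or three, the two have the same leading term.

## A. Proof of Section 3

We first establish two lemmas.

**Lemma A.1.** *(Gaussian Slicing). Let $w:\mathbb R^D\to[0,1]$ be $K$-Lipschitz with $K\ge1$, and let $n\ge1$. Suppose $w\circ\Gamma$ attains the value $1$ for every $G$-map $\Gamma:J_n\to\mathbb R^D$. Then $\Pr[w(X)>0]\ge c_nm^{-n-1}K^{-n}$.*

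*Proof.* Take independent standard Gaussian vectors $X_0,\dots,X_n$ and the $G$-map $\Gamma(\tau)=\sum_{i,g}\sqrt{\tau_{i,g}}\,gX_i$. The complex $J_n$ has $m^{n+1}$ top simplices, and each tuple $(g_iX_i)_i$ has the law of $(X_i)_i$. By a union bound, the function

$$u(\omega)=w\Big(\sum_i\omega_iX_i\Big),\qquad\omega\in S^n,$$

attains $1$ with probability at least $m^{-n-1}$. Morrey's inequality on caps of radius $1/K$ gives

$$\sup u^{n+1}\le C_nK^n\int_{S^n}\big(u^{n+1}+K^{-n-1}\|\nabla u\|^{n+1}\big).\tag{2}$$

Fix $\omega$. The vector $Y=\sum_i\omega_iX_i$ is standard Gaussian, so $w$ is almost surely differentiable at $Y$. The derivatives of $Y$ in $n$ orthonormal tangent directions are independent standard Gaussians, and they are independent of $Y$. Given $Y$, the gradient $\nabla u(\omega)$ is therefore $N(0,\|\nabla w(Y)\|^2I_n)$.

We have $\|\nabla w\|\le K$, and $\nabla w=0$ at differentiability points where $w=0$. The integrand of (2) thus has expectation at most $C_n'\Pr[w(X)>0]$. Taking expectations in (2) proves the lemma. $\square$

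**Lemma A.2.** *(Regularity). Some neighborhood of $Z$ retracts equivariantly onto $Z$. If a $G$-map $J_n\to Z$ exists, then a Lipschitz one exists.*

*Proof.* Let $P:(\mathbb R^d)^G\to\mathbb R^N$ list generators of the ring of invariant polynomials. Its fibers are the orbits, and it is an immersion wherever the action is free. Hence $P$ is locally bi-Lipschitz near $Z$, and $Z\to P(Z)$ is a covering. By Ohmoto & Shiota (2017, Theorem 1.1), the compact semialgebraic set $P(Z)$ has a triangulation $|\mathcal K|\to P(Z)$ that is $C^1$, hence Lipschitz.

In particular, $P(Z)$ is a neighborhood retract in $\mathbb R^N$. For $z$ near $Z$, retract $P(z)$ and take the preimage nearest to $z$. On a small enough neighborhood this preimage is unique, continuous in $z$ and equivariant.

Given a $G$-map $J_n\to Z$, apply simplicial approximation to the induced map $J_n/G\to|\mathcal K|$, and lift the homotopy through the covering. The resulting map $\phi$ is equivariant by uniqueness of lifts. Since $P\circ\phi$ is Lipschitz, $\phi$ is locally Lipschitz, and so it is Lipschitz by compactness. $\square$

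### A.1. Proof of Theorem 3.2

**Lower bound.** Choose $\theta>0$ so that the retraction of Lemma A.2 is defined within distance $\theta$ of $Z$. With $\hat f$ centered, put

$$w(x)=\min\big\{1,\ (2\operatorname{dist}(\hat f(x),Z)/\theta-1)_+\big\}.$$

This function is $O(\kappa)$-Lipschitz. If $w\circ\Gamma<1$ everywhere for some $G$-map $\Gamma:J_k\to\mathbb R^D$, then retracting $\hat f\circ\Gamma$ gives a $G$-map $J_k\to Z$, which is impossible. Lemma A.1 therefore yields

$$\Pr[\operatorname{dist}(\hat f(X),Z)>\theta/2]\ge c\kappa^{-k}.$$

On centered configurations, $\ell$ is continuous and tends to infinity at infinity. It is thus bounded below by a positive constant on this event.

**Upper bound.** Take a Lipschitz $G$-map $\phi:J_{k-1}\to Z$. Extend it homogeneously of degree one to the cone over $J_{k-1}$, where it remains Lipschitz. Let $x^{(0)},\dots,x^{(k-1)}\in\mathbb R^G$ be the coordinates of $x$ in $k$ orthogonal copies of the regular representation. For $r>0$, define

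$$\tau_{i,g}(x)=\Big(x^{(i)}_g-\max_{g'\ne g}x^{(i)}_{g'}\Big)_+,\qquad F(x)=\phi\Big(\frac{\tau(x)}{\max\{r,\|\tau(x)\|_1\}}\Big).$$

Each row of $\tau(x)$ has at most one nonzero entry, so $F$ is well defined. It is equivariant and $(C_1/r)$-Lipschitz. Take $r=C_1/\kappa$, and let $f$ be the component of $F$ at the identity of $G$. Then $\hat f=F$.

The loss is uniformly bounded, and it vanishes unless $\|\tau(X)\|_1<r$. That event requires two coordinates within distance $r$ in each of $k$ independent blocks. Its probability is at most $(m^2r)^k$. $\square$

## B. Proof of Section 4

We use three standard facts. The first two are from equivariant obstruction theory (tom Dieck, 1987, §II.3).

- **(F1)** A free $G$-complex of dimension $n$ maps equivariantly to every $(n-1)$-connected $G$-space.
- **(F2)** $J_n$ maps equivariantly to a simply connected $G$-space $Y$ if $H^{j+1}(G;\pi_jY)=0$ for $2\le j<n$. This holds when those homotopy groups are finite of order coprime to $m$.
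- **(F3)** For a nontrivial finite group, no $n$-connected space maps equivariantly to a free complex of dimension $n$ (Dold, 1983).

### B.1. Proof of Lemma 4.1

Suppose $Z$ has a nowhere vanishing $H$-map to an $N$-dimensional representation without nonzero fixed vectors. Since $p$ is prime, $H$ acts freely on its unit sphere. Then (F3) excludes a $G$-map $J_N\to Z$, so $k\le N$.

For part 1, use $z\mapsto z|_V$. To obtain $k\le(p-1)d$, let $V$ consist of the vectors in $W$ supported on $H$. No $z\in Z$ vanishes on this $V$, because its points are distinct.

For part 2, use $z\mapsto(z|_V,\ K-\bar K)$, where $K=z^\top z$ and $\bar K$ is its average under conjugation by $H$. The second component lies in the space of symmetric operators on $W$ with average zero. This space has no nonzero fixed vector and has dimension at most $\binom m2$. $\square$

### B.2. Proof of Lemma 4.2

Put $d_1=d-d_0$. For a linear map $z:W\to\mathbb R^{d_1}$, define $e_s=\frac12\|z\Pi_s\|_F^2$. Let $Y$ be the set of $z$ for which fewer than $b$ of the $e_s$ vanish. It is the complement of finitely many linear subspaces of codimension $2bd_1$, so it is $(2bd_1-2)$-connected. By (F1), there is a $G$-map $J_{2bd_1-1}\to Y$. It remains to construct a $G$-map $Y\to Z$.

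**Selecting a spectrum.** With the convention $\max\emptyset=0$, set

$$\Lambda(z)=\sum_{|S|<b}\Big(\min_{u\notin S}e_u-\max_{s\in S}e_s\Big)_+\lambda^S.$$

The sets with positive coefficient form a chain. Each contains $\{s:e_s=0\}$, and that set itself has positive coefficient. Thus $\Lambda$ is continuous, invariant and admissible, and $\Lambda_s=0$ whenever $e_s=0$. Define

$$z'=\sum_{s:\,e_s>0}\sqrt{\Lambda_s/e_s}\;z\Pi_s.$$

The $s$-th summand has squared norm $2\Lambda_s$, so $z'$ is continuous on $Y$. The $G$-average of $z'^\top z'$ is scalar on each $W_s$, and taking traces shows that it equals $\sum_s\Lambda_s\Pi_s$. Hence

$$A=\sum_s\Lambda_s\Pi_s-z'^\top z'$$

lies in the space $\mathcal M$ of symmetric operators on $W$ with average zero.

**Cancelling the correlations.** We have $\dim\mathcal M=\binom p2-h=(p-1)^2/2$. The unit sphere of $\mathcal M$ is therefore a free $G$-manifold of dimension $d_0-p+1$. The Stiefel manifold of linear isometries $W\to\mathbb R^{d_0}$ is $(d_0-p)$-connected. By (F1), there is a continuous map $\Theta$ from that sphere to the Stiefel manifold with $\Theta(gAg^{-1})=\Theta(A)g^{-1}$. Set

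$$y=\Theta(A/\|A\|_F)\,(A+\|A\|_FI)^{1/2},$$

and set $y=0$ when $A=0$. Then $y$ is continuous and equivariant. The stacked map $(z',y):W\to\mathbb R^d$ has Gram operator

$$z'^\top z'+A+\|A\|_FI=\sum_s(\Lambda_s+\|A\|_F)\,\Pi_s.$$

Its squared distances are $D_\Lambda(j)+2\|A\|_F$. Adding a nonnegative constant to all squared distances cannot increase their ratios to the minimum, so this spectrum is admissible. Scaling to minimum distance $\alpha$ gives the required $G$-map. $\square$

### B.3. Proof of Theorem 4.3

**Regular simplices.** For every $q$ and every window, $Z$ contains the centered regular simplices of side $\alpha$. They form a copy of the Stiefel manifold $V_{m-1}(\mathbb R^d)$, which is $(d-m)$-connected. By (F1), $k\ge d-m+2$.

For odd $m$, let $d'\in\{d-1,d\}$ be odd and put $a=d'-m+1$. The simply connected manifold $V_{m-1}(\mathbb R^{d'})$ is an iterated bundle with fibers $V_2(\mathbb R^n)$ for odd $n\ge a+2$. Below degree $2n-3$, the only reduced homology of such a fiber is $\mathbb Z/2$ in degree $n-2$. By Serre's Hurewicz theorem modulo finite $2$-groups, $\pi_jV_{m-1}(\mathbb R^{d'})$ is a finite $2$-group for $j\le2a$. Now (F2) gives $k\ge2a+2\ge2(d-m+1)$.

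Together with Lemma 4.1(1), these bounds settle all orders divisible by $2$ or $3$. For the remaining cases, assume $\alpha=\beta$.

**The far graph.** For $z\in Z$ and $g\ne g'$, write $\|z_g-z_{g'}\|^2=\alpha^2(1+E_{gg'})$, and put $E_{gg}=0$. Call a pair *far* if $E_{gg'}>0$. Each point is far from at most $q-2$ others, since otherwise it would be isolated in some $q$-subset. This is the counting lemma of Hofer et al. (2019). For complex $v$ with $\sum_gv_g=0$,

$$\Big\|\sum_gv_gz_g\Big\|^2=\frac{\alpha^2}{2}\,v^*(I-E)v.\tag{3}$$

If $G=\mathbb Z_p$ and the Gram operator is invariant, then $E$ is an even function of the lag. After rescaling,

$$D_\lambda(j)=2(1+E(j)),\qquad\lambda_s=1-\hat E(s),\qquad\hat E(s)=\sum_jE(j)\cos\frac{2\pi sj}p.\tag{4}$$

**Odd prime order: upper bound for every $q$.** The far degree of an invariant configuration is even, so $\delta_0-E$ has at most $2\lfloor q/2\rfloor-1$ nonzero values. The supports of a nonzero function on $\mathbb Z_p$ and of its Fourier transform have total size at least $p+1$ (Tao, 2005). Hence $\lambda$ cannot vanish at all of $1,\dots,\lfloor q/2\rfloor$. Lemma 4.1(2) gives

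$$k\le2\lfloor q/2\rfloor d+\binom p2.\tag{5}$$

**Prime order: lower bound for $q\ge4$.** Let $\lambda^\emptyset=(1,\dots,1)$. Define $\lambda^{\{s\}}$ by (4), where $E=1/(2\cos(2\pi/p))$ at the lags $\pm s^{-1}$ and $E=0$ elsewhere. Then $\hat E(u)\le1$ for $u\neq0$, with equality at $u=s$.

In any positive combination of $\lambda^\emptyset$ and $\lambda^{\{s\}}$, the far graph is contained in a $p$-cycle. A disconnected $q$-subset would put $K_{1,3}$ or $K_{2,2}$ in that cycle, which is impossible for $p\ge5$. Lemma 4.2 gives $k\ge4(d-d_0)$.

**Odd composite order: upper bound for $q\le5$.** Let $H=\langle g\rangle$ have prime order $p$, and put $\zeta=e^{2\pi\mathrm i/p}$. Choose two distinct $H$-orbits $O_1=\{g^ja_1\}$ and $O_2=\{g^ja_2\}$ in $G$. Let $\chi_r$ equal $\zeta^j$ at $g^ja_r$ and zero outside $O_r$. Let $V$ be the plane spanned by the real and imaginary parts of $\chi_1+2\mathrm i\chi_2$.

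Suppose $z\in Z$ has $H$-invariant Gram operator and vanishes on $V$. In the basis $\chi_1,\chi_2$, the form $(I-E)/p$ has matrix

$$\begin{pmatrix}1-x_1&-w\\-\bar w&1-x_2\end{pmatrix},\qquad x_r=\sum_jE_{a_r,g^ja_r}\zeta^j\in\mathbb R,\qquad w=\sum_jE_{a_1,g^ja_2}\zeta^j.$$

By (3), this matrix is positive semidefinite and annihilates $(1,2\mathrm i)^\top$. Therefore

$$1-x_1=2\mathrm iw=4(1-x_2).\tag{6}$$

Each point of either orbit is far from the same number $N$ of points in the other orbit.

- If $N\ge2$, there are no far pairs within either orbit, because the internal far degree is even and the total is at most three. Then $x_1=x_2=0$, contradicting (6).
- If $N=1$, then $w$ is a positive multiple of a $p$-th root of unity. It is not purely imaginary, contradicting (6).
- If $N=0$, then $x_1=x_2=1$, so the row sums of $E$ within each orbit exceed one. The vector $\mathbf 1_{O_1}-\mathbf 1_{O_2}$ makes (3) negative, a contradiction.

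Lemma 4.1(2) now gives $k\le2d+\binom m2$, which completes all cases. $\square$

### B.4. Proof of Theorem 4.4

The general upper bound is (5). Suppose $q\ge p-1$. For any spectrum, a shortest lag generates a Hamiltonian cycle, which stays connected after one vertex is deleted. Every spectrum is therefore admissible. Lemma 4.2 with $b=h$ and Lemma 4.1(1) give the last assertion.

For the general lower bound we need spectra with few far lags. The construction combines reduced lattice bases, as in embeddings of flat tori (Khot & Naor, 2006), with random generators (Alon & Roichman, 1994).

**Lemma B.1.** *(Sparse Spectra). Let $S\subset[h]$ with $1\le|S|=n<h$. There is a spectrum $\lambda$ vanishing on $S$ such that $D_\lambda$ is a constant plus a nonnegative function supported on at most $C_2n^3\log(2n)$ lags. Here $C_2\geq2$ is absolute.*

*Proof.* Write $c_j(u)=\cos(2\pi uj/p)$ and $\gamma=1/(4n)$. The lattice

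$$L=\mathbb Z^S+\mathbb Z\,(s/p)_{s\in S}$$

has a basis $\xi_1,\dots,\xi_n$ with $\prod_i\|\xi_i\|\le n^n\det L$ (Lagarias et al., 1990). Choose $j_i$ with $\xi_i\equiv(sj_i/p)_{s\in S}$ modulo $\mathbb Z^S$. Put

$$\psi(u)=\frac1{(4\pi n)^2}\sum_{i=1}^n\frac{1-c_{j_i}(u)}{\|\xi_i\|^2},\qquad B=\{u\in\mathbb Z_p:\psi(u)\le2\}.$$

Since $1-\cos2\pi y\le2\pi^2y^2$, we have $\psi\le\gamma/2$ on $S$.

We first bound $|B|$. The map $x\mapsto\sum_ssx_s$ from $\mathbb Z^S$ onto $\mathbb Z_p$ has the dual lattice $L^*$ as its kernel. Each $u$ therefore has a preimage $x$ with $|\langle\xi_i,x\rangle|\le1/2$ for all $i$. Moreover, $\langle\xi_i,x\rangle\equiv uj_i/p$ modulo $1$.

Let $M$ have rows $\xi_i/\|\xi_i\|$. Since $1-\cos2\pi y\ge8y^2$ for $|y|\le1/2$, the chosen preimage of each $u\in B$ satisfies $\|Mx\|\le2\pi n$. The cells $M(x+[-\frac12,\frac12)^n)$ are disjoint, have volume at least $n^{-n}$, and lie in $[-7n,7n]^n$. Hence $|B|\le(14n^2)^n$.

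By Hoeffding's inequality and a union bound, there is a multiset $T\subset\mathbb Z_p$ of size $O(n^3\log 2n)$ such that

$$|\mathbb E_{j\in T}\,c_j(u)|\le\gamma/4\quad\text{for all nonzero }u\in B+(S\cup-S\cup\{0\}).$$

For $a\in[0,2\gamma]^S$, define

$$\varphi_a(u)=\mathbb E_{j\in T}\Big[\Big(1+2\sum_{s\in S}a_sc_j(s)\Big)c_j(u)\Big].$$

The weight in parentheses lies in $[0,2]$. The product formula for cosines gives $|\varphi_a(s)-a_s|\le\gamma/2$ for $s\in S$. It also gives $|\varphi_a(u)|\le\gamma/2$ for nonzero $u\in B\setminus(S\cup-S)$.

The map $a\mapsto(\gamma+\psi(s)+a_s-\varphi_a(s))_{s\in S}$ thus sends $[0,2\gamma]^S$ to itself. Take a fixed point $a$ by Brouwer's theorem, and set

$$\lambda_u=\gamma+\psi(u)-\varphi_a(u),\qquad u\in[h].$$

This vanishes on $S$ and is at least $\gamma/2$ elsewhere, where outside $B$ we use $\varphi_a\le2<\psi$. It has the form $\text{const}-\sum_j\nu_jc_j(u)$, with $\nu\ge0$ supported on at most $|T|+n$ residues. Therefore $D_\lambda(j)=\text{const}+\nu_j+\nu_{-j}$. $\square$

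Now suppose $C_2b^4\log(2b)<q/2$, which implies $b\le h$. Use $\lambda^\emptyset=(1,\dots,1)$ and the spectra of Lemma B.1 for $1\le|S|<b$. A chain contains fewer than $b$ nonempty sets, so every positive combination along it has far degree less than $q/2$. A disconnected $q$-subset would contain a point with at least $q/2$ far partners. These combinations are therefore admissible, and Lemma 4.2 gives $k\ge2b(d-d_0)$.

Take $b$ as large as possible. If no $b$ satisfies the inequality, then $q$ is bounded and we use $b=1$, which is always allowed in Lemma 4.2. $\square$

## C. Proof of Section 5

### C.1. Proof of Theorem 5.1

For $q=2$, positive combinations of admissible spectra are admissible. Lemma 4.2 therefore gives $k\ge2b(\rho)(d-d_0)$.

Conversely, let $S$ block, and suppose $z\in Z$ vanishes on $\bigoplus_{s\in S}W_s$. Averaging $z^\top z$ over $G$ keeps all squared distances in $[\alpha^2,\beta^2]$. It produces an admissible spectrum vanishing on $S$, a contradiction. Lemma 4.1(1) gives $k\le2b(\rho)d$.

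By (4), admissible spectra correspond, up to scale, to even functions $E$ with $E(0)=0$, $0\le E\le\rho^2-1$, and $\hat E(s)\le1$ for $s\neq0$.

**Part 1.** For $s\ne0$ we have $\hat E(s)\le M_p\max E$. If $(\rho^2-1)M_p<1$, every singleton therefore blocks. Otherwise, fix $s$ and let $E=1/M_p$ on the nonzero lags with $\cos(2\pi sj/p)>0$, and $E=0$ elsewhere. This gives an admissible spectrum with $\lambda_s=0$.

**Part 2.** We have $b(\rho)=h$ exactly when every spectrum supported on one frequency is admissible. Such a spectrum describes a regular $p$-gon. The ratio of its diameter to its side is $1/(2\sin(\pi/2p))$.

**Part 3.** Suppose $|S|\le\frac p4(1-\rho^{-2})$, and let $\lambda$ be the indicator of $[h]\setminus S$. By (1), $2-8|S|/p\le D_\lambda\le2$. Thus $\lambda$ is admissible and $S$ does not block.

For the other inequality, put $n=b(\rho)-1$. Some admissible spectrum has $\hat E(s)=1$ for $1\le s\le n$. The Fejér kernel

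$$F(j)=\sum_{|u|\le n}\Big(1-\frac{|u|}{n+1}\Big)\cos\frac{2\pi uj}p$$

is nonnegative, with $F(0)=n+1$ and $\sum_jF(j)=p$. Hence

$$n\le\hat E(0)+n=\sum_{j\ne0}E(j)F(j)\le(\rho^2-1)(p-1-n).$$

Rearranging gives $n\le(p-1)(1-\rho^{-2})$. $\square$

### C.2. Proof of Corollary 5.2

Let $n=(p-1)d$. By (F3), for every $G$-map $\Gamma:J_n\to\mathbb R^D$, the centered configuration $\hat f\circ\Gamma$ vanishes somewhere. Part 1 follows from Lemma A.1 applied to the $(2\kappa/\epsilon)$-Lipschitz function

$$w(x)=\Big(1-\epsilon^{-1}\min_{g\ne g'}\|f(gx)-f(g'x)\|\Big)_+.$$

For $q=p$, the smallest death time equals the minimum distance between views. Markov's inequality gives $R_\epsilon(f)\le\mathcal L(f)/(\alpha-\epsilon)$. Theorems 3.2 and 4.4 then give part 2. $\square$
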